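\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}

\newcommand{\inn}{\hbox{\bf in}}
\newcommand{\out}{\hbox{\bf out}}
\newcommand{\lar}{\leftarrow}
\newcommand{\cln}{\!:\!}
\newcommand{\pcomp}{\hbox{\it pcomp}}
\newcommand{\diff}{\hbox{\rm diff}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\pagestyle{plain}

\title{A short proof of the minimality principle for\\
annotated revision programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Annotated revision programs describe updates of databases whose facts carry
degrees of evidence. Marek, Pivkina and Truszczy\'nski proved that if these
degrees form a complete Boolean algebra and the initial database is
consistent, then every consistent justified revision differs from the initial
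database minimally among the consistent models of the program. We give a short
proof of this theorem directly from the definitions. The proof applies to
every complete infinitely distributive lattice with a De Morgan complement,
and it allows the initial database to be inconsistent. It rests on a formula
for the operator of the reduct, which also yields brief proofs of other basic
properties of justified revisions.
\end{abstract}

\section{Introduction}

Revision programming, due to Marek and Truszczy\'nski \cite{mt98}, is a
language of rules that say which facts are to be put in a database and which
are to be left out. Given a program $P$ and an initial database $I$, its
semantics selects certain models of $P$, the {\em $P$-justified revisions} of
$I$. These obey the {\em minimality principle}: if $R$ is such a revision,
then no other model of $P$ can be reached from $I$ by making only some of the
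insertions and deletions that lead to $R$ \cite[Theorem 3.6]{mt98}.

\begin{example}{\rm
Let $P$ have the single rule $\inn(b)\lar\inn(a)$, and let $I=\{a\}$. The only
justified revision is $\{a,b\}$. The model $\{a,b,c\}$ involves more change
than is needed. The model $\emptyset$ involves a minimal change but is not
justified, as no rule calls for deleting $a$.
}\hfill$\Box$
\end{example}

Fitting \cite{fit95} attached to the atoms of rules {\em annotations} from a
lattice, so that the evidence for and against a fact may be partial or
contradictory. Marek, Pivkina and Truszczy\'nski \cite{mpt02} corrected his
semantics and carried the theory of justified revisions over to this setting.
Their study of the properties of justified revisions culminates in the
following form of the minimality principle
\cite[Theorem 5.19]{mpt02}.\footnote{Numbers of results in \cite{mpt02} refer
to the arXiv version.} Suppose that the lattice of annotations is a Boolean
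algebra, that $I$ is consistent, and that $R$ is a consistent $P$-justified
revision of $I$. Then the difference between $R$ and $I$ is minimal among the
differences between consistent models of $P$ and $I$.

The proof in \cite{mpt02}, the only one for annotated programs that we know
of, is indirect. It shows that the infimum defining the difference is attained
(Lemma 5.15), derives an inequality by a calculation with Boolean complements
(Lemma 5.16), and compares two reducts to prove that $R$ remains a justified
revision when the initial database is moved closer to $R$ (Theorem 5.18). It
then applies the fact that a consistent model has no justified revision but
itself (Theorem 5.11), which in turn depends on several earlier results.

The goal of this paper is to give a direct proof that uses none of these
steps. We show that a justified revision $R$ is the least model containing the
information common to $I$ and $R$. It follows that no consistent model other
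than $R$ lies between $I$ and $R$, and minimality follows from that. The only
outside result we use is the Knaster--Tarski theorem. We need neither Boolean
complements nor the consistency of $I$. In particular, the principle holds for
annotations in $[0,1]$, a case that the theorem of \cite{mpt02} does not
cover.

Without annotations, the idea of recovering $R$ by closing its unchanged part
under the rules is well known. It appears as the {\em inertia set} of
\cite{mt98} (see also \cite{ct11}) and in the fixpoint definitions of McCain
and Turner \cite{mct95} and of Przymusinski and Turner \cite{pt97}. The
minimality of grounded fixpoints \cite{bvd15}, applied to database repairs in
\cite{cf16}, is a related lattice-theoretic fact. Betweenness in lattices is
classical too \cite{ps42}. Our contribution is to make this idea work for the
annotated reduct and to connect it with the difference defined in
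\cite{mpt02}.

The paper is arranged as follows. Section \ref{prelim} recalls the
definitions. Section \ref{min} contains the whole proof of the minimality
principle, followed by examples concerning its assumptions. Section
\ref{props}, which is not needed for that proof, uses the same method to
reprove the results of \cite{mpt02} on s-models, invariance and Fitting's
semantics. Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

The definitions in this section, apart from Definition \ref{between}, are
those of \cite{mpt02}. We fix a nonempty set $U$ of {\em atoms} and a complete
lattice ${\cal T}$ of {\em annotations}. The lattice has a {\em De Morgan
complement}, that is, an order reversing involution
$\alpha\mapsto\overline{\alpha}$, and it is {\em infinitely distributive}:
\begin{equation}\label{dist}
\alpha\vee\bigwedge S=\bigwedge\{\alpha\vee\sigma : \sigma\in S\}
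\qquad\mbox{for all $\alpha\in{\cal T}$ and $S\subseteq{\cal T}$.}
\end{equation}
Complete Boolean algebras are examples, and so is $[0,1]$ with
$\overline{\alpha}=1-\alpha$. By (\ref{dist}), there is a least $\gamma$ with
$\beta\leq\alpha\vee\gamma$. It is denoted by $\pcomp(\alpha,\beta)$. Thus,
\begin{equation}\label{pc}
\pcomp(\alpha,\beta)\leq\gamma\quad\mbox{if and only if}\quad
\beta\leq\alpha\vee\gamma.
\end{equation}

The {\em revision atoms} are the expressions $\inn(a)$ and $\out(a)$ with
$a\in U$. A {\em valuation} $B$ assigns an annotation $B(l)$ to each revision
atom $l$. We write $B(a)$ for the pair $\langle B(\inn(a)),B(\out(a))\rangle$,
and so identify the ${\cal T}$-valuations and ${\cal T}^2$-valuations of
\cite{mpt02}. Under the pointwise ordering $\leq_k$, valuations form a
complete lattice, with meet $\otimes$ and join $\oplus$, that again satisfies
(\ref{dist}). The {\em conflation} $-B$ is given by
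$(-B)(a)=\langle\overline{\beta},\overline{\alpha}\rangle$, where
$B(a)=\langle\alpha,\beta\rangle$. Conflation is an order reversing
involution, so it interchanges $\otimes$ and $\oplus$. A valuation $B$ is
{\em consistent} if $B\leq_k -B$.

An {\em annotated revision program} (briefly, a program) is a set of rules
\[
(l\cln\alpha)\lar(l_1\cln\beta_1),\ldots,(l_n\cln\beta_n),
\]
where $l$ and the $l_i$ are revision atoms, and $\alpha$ and the $\beta_i$ are
annotations. A valuation $B$ {\em satisfies} $(l\cln\alpha)$ if
$\alpha\leq B(l)$. It is a {\em model} of a program $P$ if it satisfies the
head of each rule of $P$ whose body it satisfies. Define
\[
T_P(B)(l)=\bigvee\{\alpha : \mbox{$(l\cln\alpha)$ is the head of a rule of $P$
whose body $B$ satisfies}\}.
\]
The operator $T_P$ is monotone, and $B$ is a model of $P$ exactly when
$T_P(B)\leq_k B$. By the Knaster--Tarski theorem \cite{ta55}, a monotone
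operator $F$ on a complete lattice has a least fixpoint, and this fixpoint is
below every $X$ with $F(X)\leq X$. The least fixpoint of $T_P$ is the
{\em necessary change} $NC(P)$.

The result of applying a change $C$ to a valuation $I$ is
\[
I*C=(I\otimes -C)\oplus C.
\]
Note that $C\leq_k I*C\leq_k I\oplus C$.

\begin{definition}
The {\em reduct} $P_R|I$ consists of the rules of $P$ whose bodies $R$
satisfies, with each $(l\cln\beta)$ in their bodies changed to
$(l\cln\pcomp(I(l),\beta))$. A valuation $R$ is a {\em $P$-justified revision}
of $I$ if $R=I*NC(P_R|I)$.
\end{definition}

\begin{definition}
The {\em difference} $\diff(B,I)$ is the meet of all valuations $E$ such that
$B=I*E$. If there are none, it is the empty meet, that is, the greatest
valuation.
\end{definition}

For sets, $B$ is obtained from $I$ by some of the changes that lead to $R$
exactly when $I\cap R\subseteq B\subseteq I\cup R$. We will use the same
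condition for valuations.

\begin{definition}\label{between}
A valuation $B$ lies {\em between} $I$ and $R$ if
$I\otimes R\leq_k B\leq_k I\oplus R$.
\end{definition}

\section{Minimality of justified revisions}\label{min}

We begin by expressing the operator of the reduct through that of the program.

\begin{lemma}\label{reduct}
For every program $P$ and all valuations $I$, $R$ and $X$,
\[
T_{P_R|I}(X)=T_P(R\otimes(I\oplus X)).
\]
\end{lemma}
Proof. A rule of $P$ contributes its head to the left side exactly when each
$(l\cln\beta)$ in its body has $\beta\leq R(l)$ and
$\pcomp(I(l),\beta)\leq X(l)$. By (\ref{pc}), these two conditions say that
$\beta\leq R(l)\wedge(I(l)\vee X(l))$. So the same rules contribute to both
sides. \hfill$\Box$

\medskip
The next theorem is a minimality principle that does not mention differences.
It assumes nothing about the consistency of $I$ or $R$.

\begin{theorem}\label{least}
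Let $R$ be a $P$-justified revision of $I$, and let $C=NC(P_R|I)$.
\begin{enumerate}
\item $C=T_P(R)$, and $R$ is a model of $P$.
\item If $B$ is a model of $P$ and $I\otimes R\leq_k B$, then $R\leq_k B$.
\item If $B$ is a consistent model of $P$ between $I$ and $R$, then $B=R$.
\end{enumerate}
\end{theorem}
Proof. Since $R=I*C$, we have $C\leq_k R\leq_k I\oplus C$.

1. By Lemma \ref{reduct}, $C=T_P(R\otimes(I\oplus C))=T_P(R)$. Hence,
$T_P(R)\leq_k R$.

2. By distributivity, $R\otimes(I\oplus B)\leq_k B$. Lemma \ref{reduct} then
gives $T_{P_R|I}(B)\leq_k T_P(B)\leq_k B$, so $C\leq_k B$. Therefore,
$R=R\otimes(I\oplus C)\leq_k R\otimes(I\oplus B)\leq_k B$.

3. By part 2, $C\leq_k R\leq_k B$, and so $B\leq_k -B\leq_k -C$. Also,
$B\leq_k I\oplus R\leq_k I\oplus C$. Thus,
$B\leq_k(I\oplus C)\otimes -C\leq_k(I\otimes -C)\oplus C=R$. \hfill$\Box$

\medskip
We can now prove the main result. Theorem 5.19 of \cite{mpt02} is the special
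case in which ${\cal T}$ is a Boolean algebra and $I$ is consistent.

\begin{theorem}\label{main}
Let $R$ be a consistent $P$-justified revision of a valuation $I$. If $B$ is a
consistent model of $P$ and $\diff(B,I)\leq_k\diff(R,I)$, then $B=R$. In
particular, $\diff(R,I)$ is a minimal element of
\[
\{\diff(B,I) : \mbox{$B$ is a consistent model of $P$}\}.
\]
\end{theorem}
Proof. Put $D=\diff(B,I)$. Then $D\leq_k\diff(R,I)\leq_k NC(P_R|I)\leq_k R$.
Whenever $B=I*E$, we have $I\otimes -E\leq_k B\leq_k I\oplus E$ or,
equivalently,
\[
B\leq_k I\oplus E\qquad\mbox{and}\qquad -B\leq_k -I\oplus E.
\]
Take the meet over all such $E$. By (\ref{dist}), both inequalities hold with
$D$ in place of $E$ (trivially so if there is no such $E$), and hence also
with $R$ in place of $E$. That is, $I\otimes -R\leq_k B\leq_k I\oplus R$.
Since $R\leq_k -R$, the valuation $B$ lies between $I$ and $R$, and $B=R$ by
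Theorem \ref{least}(3). Finally, $\diff(R,I)$ belongs to the displayed family
by Theorem \ref{least}(1). \hfill$\Box$

\medskip
The consistency of $R$ cannot be omitted from Theorem \ref{main}
\cite[Example 5.20]{mpt02}. Nor can we admit all models as competitors when
$I$ is arbitrary.

\begin{example}{\rm
Let ${\cal T}=\{{\bf f},{\bf t}\}$ and $U=\{a\}$, let $P$ have the single rule
$(\inn(a)\cln{\bf t})\lar$, and let $I(a)=\langle{\bf t},{\bf t}\rangle$. The
justified revision is given by $R(a)=\langle{\bf t},{\bf f}\rangle$. It is
consistent, and $\diff(R,I)=R$. However, $I$ is an inconsistent model of $P$,
and $\diff(I,I)(a)=\langle{\bf f},{\bf f}\rangle$.
}\hfill$\Box$
\end{example}

The original proof cannot be extended to the generality of Theorem \ref{main}.
Its main step \cite[Theorem 5.18]{mpt02} states that, over a Boolean algebra,
a consistent justified revision $R$ of a consistent $I$ is also a justified
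revision of every $B$ with $\diff(R,B)\leq_k\diff(R,I)$. This statement is
false over $[0,1]$. To see it, we add a program to the valuations of
\cite[Example 5.17]{mpt02}.

\begin{example}{\rm
Let ${\cal T}=[0,1]$ and $U=\{a\}$. Take $I(a)=\langle 0.1,0.6\rangle$,
$B(a)=\langle 0.2,0.5\rangle$ and $R(a)=\langle 0.3,0.7\rangle$. All three are
consistent, $-R=R$, and $\diff(R,B)=\diff(R,I)=R$. Let $P$ consist of
\[
(\inn(a)\cln 0.3)\lar(\out(a)\cln 0.6)\quad\mbox{and}\quad
(\out(a)\cln 0.7)\lar(\out(a)\cln 0.6).
\]
Then $NC(P_R|I)=R$ and $I*R=R$, so $R$ is a $P$-justified revision of $I$. But
$P_R|B=P$ and $NC(P)(a)=\langle 0,0\rangle$, so $B*NC(P_R|B)=B\neq R$.
}\hfill$\Box$
\end{example}

\section{Other properties of justified revisions}\label{props}

The results of this section are due to \cite{mpt02}. We include them to show
that they, too, follow quickly from Lemma \ref{reduct} and Theorem
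\ref{least}.

A valuation $B$ is an {\em s-model} of $P$ if
$T_P(B)\leq_k B\leq_k T_P(B)\oplus -T_P(B)$. Distributivity gives
\begin{equation}\label{star}
X*C=(X\oplus C)\otimes(C\oplus -C).
\end{equation}
Hence, $B$ is an s-model of $P$ if and only if $B=B*T_P(B)$. The first theorem
collects Theorems 5.5, 5.7 and 5.10--5.12 of \cite{mpt02}.

\begin{theorem}\label{basic}
Let $P$ and $P'$ be programs, and let $I$ be a valuation.
\begin{enumerate}
\item Every $P$-justified revision of $I$ is an s-model of $P$.
\item $I$ is a $P$-justified revision of itself if and only if it is an
s-model of $P$.
\item If $I$ is a model of $P$, then $R\leq_k I$ for each $P$-justified
revision $R$ of $I$. If $I$ is also consistent, then $I$ is its own unique
$P$-justified revision.
\item If $R$ is a $P$-justified revision of $I$ and an s-model of $P'$, then
$R$ is a $(P\cup P')$-justified revision of $I$.
\end{enumerate}
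\end{theorem}
Proof. 1. Such a revision $R$ equals $I*T_P(R)$ by Theorem \ref{least}(1). Now
apply (\ref{star}).

2. By Lemma \ref{reduct}, the operator of $P_I|I$ is constant with value
$T_P(I)$. So both conditions say that $I=I*T_P(I)$.

3. The first claim is Theorem \ref{least}(2) with $B=I$. If $I$ is consistent,
then $T_P(I)\leq_k I\leq_k -I\leq_k -T_P(I)$, and $I$ is its own revision by
part 2. Uniqueness is Theorem \ref{least}(3) with $B=I$.

4. Put $C=NC(P_R|I)=T_P(R)$, $E=T_{P'}(R)$ and $C'=NC((P\cup P')_R|I)$. As
$C'$ is a model of $P_R|I$, we have $C\leq_k C'$, and so
$R\leq_k I\oplus C'$. Lemma \ref{reduct} gives
$C'=T_{P\cup P'}(R)=C\oplus E$. Therefore,
\[
R=R*E=(I\otimes -C\otimes -E)\oplus(C\otimes -E)\oplus E
\leq_k I*C'\leq_k(I*C)\oplus E=R.
\]
Thus, $R=I*C'$. \hfill$\Box$

\medskip
Lemma \ref{reduct} shows that justified revisions depend on a program only
through its operator. This accounts for the invariance results of
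\cite{mpt02}.

\begin{theorem}\label{iso}
Let $\psi$ be an order automorphism of the lattice of valuations that commutes
with conflation. Let $P$ and $Q$ be programs with
$T_Q\circ\psi=\psi\circ T_P$. Then $R$ is a $P$-justified revision of $I$ if
and only if $\psi(R)$ is a $Q$-justified revision of $\psi(I)$.
\end{theorem}
Proof. The map $\psi$ preserves $\otimes$, $\oplus$ and $*$. By Lemma
\ref{reduct}, $T_{Q_{\psi(R)}|\psi(I)}\circ\psi=\psi\circ T_{P_R|I}$. Hence,
$\psi$ takes $C=NC(P_R|I)$ to $NC(Q_{\psi(R)}|\psi(I))$. Finally, $R=I*C$ if
and only if $\psi(R)=\psi(I)*\psi(C)$. \hfill$\Box$

\medskip
Replacing $(l\cln\beta_1),(l\cln\beta_2)$ in the body of a rule by
$(l\cln\beta_1\vee\beta_2)$ does not change $T_P$. So, with $\psi$ the
identity, we obtain invariance under join \cite[Theorem 5.6]{mpt02}.

In the alternative syntax of \cite[Section 6]{mpt02}, rules are built from
expressions $a\cln\delta$ with $\delta\in{\cal T}^2$. Such an expression is
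satisfied by $B$ if $\delta\leq_k B(a)$, and reducts are formed with $\pcomp$
computed in ${\cal T}^2$. Lemma \ref{reduct} and Theorem \ref{iso} hold for
these programs with the same proofs. Suppose that $\psi$ acts at each atom $a$
by an order automorphism $\psi_a$ of ${\cal T}^2$ that commutes with
conflation. Let $Q$ arise from $P$ by changing each $a\cln\delta$ to
$a\cln\psi_a(\delta)$. Then $\psi(B)$ satisfies $a\cln\psi_a(\delta)$ exactly
when $B$ satisfies $a\cln\delta$, and $\psi_a$ preserves all joins. So
$T_Q\circ\psi=\psi\circ T_P$, and we obtain the shifting theorem
\cite[Theorem 6.4]{mpt02}.

We end with the comparison to Fitting's semantics \cite[Theorem 4.6]{mpt02}.
The {\em $F$-reduct} keeps the same rules as $P_R|I$, but it deletes from
their bodies the expressions satisfied by $I$ and leaves the others as they
are. Using it in place of $P_R|I$ defines {\em $F$-justified revisions}.

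\begin{theorem}
Justified and $F$-justified revisions coincide for all programs and all
initial valuations if and only if ${\cal T}$ is linearly ordered.
\end{theorem}
Proof. If ${\cal T}$ is linear, then $\beta\leq I(l)\vee X(l)$ exactly when
$\beta\leq I(l)$ or $\beta\leq X(l)$. By (\ref{pc}), the two reducts then have
the same operator.

Suppose now that $\alpha$ and $\beta$ are incomparable. Let $P$ consist of
\[
(\inn(a)\cln\beta)\lar\qquad\mbox{and}\qquad
(\out(a)\cln\top)\lar(\inn(a)\cln\alpha\vee\beta).
\]
Let $I(a)=\langle\alpha,\bot\rangle$ and
$R(a)=\langle\alpha\vee\beta,\bot\rangle$, with value
$\langle\bot,\bot\rangle$ at all other atoms. The $F$-reduct is $P$ itself,
$NC(P)(a)=\langle\beta,\bot\rangle$, and $I*NC(P)=R$. So $R$ is $F$-justified.
It is not a model of $P$, and hence it is not justified, by Theorem
\ref{least}(1). \hfill$\Box$

\section{Conclusions and further research}\label{concl}

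The minimality of consistent justified revisions among consistent models comes
from two facts. A justified revision $R$ of $I$ is the least model above
$I\otimes R$. And, when $R$ is consistent, a valuation whose difference from
$I$ is at most that of $R$ lies between $I$ and $R$. Neither fact requires a
Boolean algebra or a consistent initial database.

Two extensions proposed in \cite{mpt02} are not treated here. With
disjunctions in the heads of rules, a reduct need not have a least model. With
a nondistributive lattice of annotations, $\pcomp$ need not exist. It would be
interesting to know which form of Theorem \ref{least} holds in these settings.

\end{document}
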